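\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ud}{\underline{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{\bfseries On the depth which sparsely connected neural networks need to circumvent the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsely connected sigmoidal networks of constant depth estimate smooth functions, and functions of low local dimensionality, at a nearly optimal rate. We show that they fail to do so for compositions, and we determine the depth which is required. Consider networks with $L$ hidden layers and polynomially bounded weights, in which each hidden neuron has at most $r$ inputs while the output neuron has arbitrarily many. Let the regression function follow a generalized additive model with unknown link in $d$ variables, with smoothness $p\ge2$. If $L\log(r\log n)=o(\log n)$, the penalized least squares estimate converges exactly as in dimension $1+(d-1)/p$, up to a factor $n^{o(1)}$. If $L\log r$ exceeds a constant multiple of $\log n$, it converges as in dimension one. The underlying approximation lower bound holds for every choice of the weights and allows arbitrary cancellation between neurons. It also applies to adaptive splines, tree ensembles and all other sums of polynomial pieces of low complexity. Its proof deforms the region of an oscillatory integral into the complex domain and counts tangencies between algebraic varieties and a random hypersurface.
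\end{abstract}

\noindent{\itshape Keywords:} curse of dimensionality, deep neural networks, hierarchical composition models, lower bounds, nonparametric regression, sparse connectivity.

\section{Introduction}

\subsection{Nonparametric regression}
Much of the statistical theory of deep learning asks which structure of an unknown function a given network topology can exploit. We study this question in regression with random design. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ in $[0,1]^d\times\R$ one builds an estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$. Its quality is measured by
\[
\mathcal R_n=\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]

\subsection{Rate of convergence}
How fast $\mathcal R_n$ can decrease depends on the regularity of $m$.

\begin{definition}
Let $p>0$. A function $g:\R^K\to\R$ is \textbf{$(p,C)$-smooth} if its partial derivatives of order $\lceil p\rceil-1$ exist and are H\"older continuous with exponent $p-\lceil p\rceil+1$ and constant $C$. It is \textbf{$p$-smooth} if this holds for some $C$.
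\end{definition}

For $(p,C)$-smooth functions of $d$ variables the minimax rate is $n^{-2p/(2p+d)}$ \cite{Sto82}.

\subsection{Curse of dimensionality}
This rate deteriorates as $d$ grows. The standard explanation for the success of deep networks in high dimension is that many regression functions are composed of simple ones.

\begin{definition}
Let $p\ge1$ and $d^*\in\{1,\dots,d\}$. The class $\HH(p,d^*)$ of \textbf{hierarchical composition models} is the smallest class of functions on $\R^d$ with the following two properties. It contains the coordinate functions. It contains $g(u_1,\dots,u_K)$ whenever it contains $u_1,\dots,u_K$ and $g:\R^K\to\R$ is $p'$-smooth for some $p'\ge p\cdot\max\{1,K/d^*\}$.
\end{definition}

Sums are smooth of every order. Hence $\HH(p,1)$ contains the generalized additive models with unknown link,
\begin{equation}\label{gam}
m(x)=g\big(h_1(x^{(1)})+\dots+h_d(x^{(d)})\big),\qquad g,h_1,\dots,h_d\ \text{$p$-smooth},
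\end{equation}
which can be estimated at the univariate rate \cite{HM07}. Up to logarithmic factors, suitable deep networks achieve the rate $n^{-2p/(2p+d^*)}$ in hierarchical composition models \cite{KK17,BK19,SH20,KL21,NL26}.

\subsection{Low local dimensionality and sparse networks}
Kohler, Krzy\.zak and Langer \cite{KKL} obtained the same rate under a different assumption: on each of finitely many polytopes, $m$ depends on only $d^*$ coordinates. Their network is a linear combination of many small sigmoidal networks whose depth and width do not grow with $n$. They showed that it performs as well as an ideal version of multivariate adaptive regression splines (MARS, \cite{Fr91}). Parallel topologies of this kind are also used in the analysis of gradient descent \cite{KKM26} and of weight decay \cite{ZW23}.

In such a network every hidden neuron has a bounded number of inputs, and only the output neuron has many. In contrast, the constructions for hierarchical composition models use either hidden neurons with polynomially many inputs or a growing number of layers. Is this necessary, or can a sparse network of constant depth exploit composition as well as it exploits low local dimensionality?

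\subsection{Main results}
We show that it is necessary, and we identify the loss. Let $L$ be the depth, let $r$ be the maximal number of inputs of a hidden neuron, and put
\begin{equation}\label{dbar}
\bar d=d^*+\frac{d-d^*}{p}.
\end{equation}
With constant $L$ and $r$, penalized least squares achieves the rate $n^{-2p/(2p+\bar d)}$ in every hierarchical composition model, up to logarithmic factors. Our central result is that this exponent is exact for the model \eqref{gam} with $p\ge2$. It remains exact as long as $L\log(r\log n)=o(\log n)$. Once $L\log r$ is a large multiple of $\log n$, the dimension $\bar d$ drops to $d^*$.

So for $\log n\le r\le n$ the critical depth is of order $\log n/\log r$. For bounded $r$ its order lies between $\log n/\log\log n$ and $\log n$. For example, if $p=2$ and $d=11$, the rate in \eqref{gam} is $n^{-2/5}$ below the critical depth and $n^{-4/5}$ above it.

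The lower bound follows from a theorem on sums of polynomials restricted to semi-algebraic sets (Theorem \ref{th4} in the Supplement). This theorem shows that the comparison between networks and MARS in \cite{ES19,KKL} is strict. Even with oblique or curved knots chosen by an oracle, MARS suffers from the curse of dimensionality in the model \eqref{gam}.

\subsection{Discussion of related results}
Suboptimality in composition models has been proved for particular methods, such as wavelet series \cite{SH20} and Gaussian process priors \cite{GRS22}. The separations in \cite{ES16,Da17} concern networks with one hidden layer and use the harmonic analysis of ridge functions; see \cite{PMR17} for a survey. They do not apply to sums of deep subnetworks, whose singularities may be curved and localized. Further separations, for sequences of functions with $d\to\infty$, are given in \cite{GGJ23}. For networks with unrestricted connectivity, lower bounds beyond the first few layers are tied to open problems in circuit complexity \cite{VS20}.

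The usual general techniques do not give our result. Entropy arguments fail because the class \eqref{gam} has only univariate entropy. Counting oscillations or linear pieces along a line \cite{Te16,Ya17} gives exponents which do not depend on $d$. A bound on the correlation of $m$ with a single subnetwork restricts the size of the output weights, and restricts their number only if they are small. Large weights which nearly cancel cannot be excluded, since the construction in \cite{KKL} relies on them to form products. To our knowledge, Theorem \ref{th2} is the first lower bound for this topology in a composition model whose exponent reflects the input dimension.

Several ingredients have a history. Thin plates along level sets are familiar from curvelets \cite{CD04} and surflets \cite{CWBB09}. For $d=p=2$, our dimension $3/2$ is the exponent found in \cite{DY07} for curvelet expansions of oscillatory patterns. Rational approximation of networks was used in \cite{Te17}. Deforming a domain of integration until it is pinched is a classical idea \cite{Ph11}, of which we need a version with explicit bounds. In the upper bound we multiply expansions as in \cite{Sm63}, and the statistical analysis is complexity regularization \cite{Ba91}.

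\subsection{Notation}
The Euclidean norm on $\R^j$ or $\C^j$ is $|\cdot|$, and $\xi\cdot y=\sum_i\xi_iy_i$ without conjugation. We write $\Leb$ for Lebesgue measure and $z_+=\max\{z,0\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $[0,1]^d$ with Lebesgue measure. The Taylor polynomial of a $p$-smooth function has degree $\lceil p\rceil-1$. The letter $c$ denotes constants which may change from place to place, while $c_1,c_2,\dots$ are fixed. In Theorems \ref{th2} and \ref{th4} the constants depend only on $d$ and $p$. Elsewhere they may also depend on $m$ and on the constants in the assumptions.

\subsection{Outline}
Section \ref{se2} defines the estimate and Section \ref{se3} states the results. All proofs are in the Supplement.

\section{Sparse neural network regression estimates}\label{se2}
Let $\sigma(x)=1/(1+e^{-x})$. A network with $L$ hidden layers computes
\[
f=\sum_i w_i f_i^{(L)}+w_0,\qquad
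f_i^{(l)}=\sigma\Big(\sum_{j\ge1}w_{i,j}^{(l)}f_j^{(l-1)}+w_{i,0}^{(l)}\Big),\qquad f_j^{(0)}(x)=x^{(j)}.
\]
We call the $w_i$ its output weights. The network has \emph{fan-in $r$} if for each hidden neuron at most $r$ of the weights $w_{i,j}^{(l)}$, $j\ge1$, are nonzero. There is no such condition on the output.

Let $\F(M,L,r,\alpha)$ be the class of networks with at most $L$ hidden layers, fan-in $r$ and at most $M$ nonzero weights, all bounded by $\alpha$ in absolute value. The networks of \cite{KKL} belong to such classes with constant $L$ and $r$.

Given $L_n,r_n,\alpha_n$ and $\beta$, let $(\hat M,m_n)$ minimize
\begin{equation}\label{est}
\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2+\operatorname{pen}(M),\qquad \operatorname{pen}(M)=\frac{M(\log n)^4}{n},
\end{equation}
over $M\in\{1,\dots,n\}$ and $f\in\F(M,L_n,r_n,\alpha_n)$ with $\|f\|_\infty\le\beta$. The minimum exists by compactness.

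\section{Main results}\label{se3}

\begin{theorem}\label{th1}
Let $d\ge2$ and $m\in\HH(p,d^*)$, and define $\bar d$ by \eqref{dbar}. Assume that for some $\varsigma>0$
\[
\EXP\big\{e^{s(Y-m(X))}\,\big|\,X\big\}\le e^{\varsigma^2s^2/2}\qquad(s\in\R).
\]
Define $m_n$ by \eqref{est} with $\beta\ge\|m\|_\infty+1$, $\alpha_n=n^{c_1}$, $r_n\ge c_2$ and $c_2\le L_n\le(\log n)^2$, where $c_1$ and $c_2$ are large enough. Then the following holds for all large $n$.

\noindent\textbf{a)} We have $\mathcal R_n\le(\log n)^c\cdot n^{-2p/(2p+\bar d)}$.

\noindent\textbf{b)} If $L_n\log r_n\ge c_2\log n$, then $\mathcal R_n\le(\log n)^c\cdot n^{-2p/(2p+d^*)}$.

\noindent\textbf{c)} Let $p\ge2$ and $d^*=1$. There is a function $m$ of the form \eqref{gam}, depending only on $d$ and $p$, such that for uniformly distributed $X$
\[
\mathcal R_n\ge(r_n\log n)^{-cL_n}\cdot n^{-2p/(2p+\bar d)}.
\]
In particular, $\mathcal R_n=n^{-2p/(2p+\bar d)+o(1)}$ whenever $L_n\log(r_n\log n)=o(\log n)$.
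\end{theorem}

Theorem \ref{th1} rests on two approximation results. The first is the core of the paper.

\begin{theorem}\label{th2}
Let $d\ge2$ and $p>0$, and put $\gamma=\max\{p,2\}$ and $\ud=1+(d-1)/\gamma$. There is a function $m$ of the form \eqref{gam} with the following property. Let $M,L\ge1$, $r\ge2$ and $\alpha\ge3$. Let $f$ be any network with at most $L$ hidden layers, fan-in $r$, weights bounded by $\alpha$ and at most $M$ nonzero output weights. Then
\[
\|f-m\|_1\ge\big(rL\log(M\alpha)\big)^{-cL}\cdot M^{-p/\ud}.
\]
The same holds with the activation function $x_+$ in place of $\sigma$.
\end{theorem}

\begin{theorem}\label{th3}
Let $m\in\HH(p,d^*)$. For all large $M$ the following holds.

\noindent\textbf{a)} Some $f\in\F(M,c,c,M^c)$ satisfies $\|f-m\|_\infty\le(\log M)^cM^{-p/\bar d}$. It can be chosen as a sum of networks of constant size.

\noindent\textbf{b)} If $r\ge c$ and $L\ge c\,(1+\log M/\log r)$, then some $f\in\F(M,L,r,M^c)$ satisfies $\|f-m\|_\infty\le cM^{-p/d^*}$.
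\end{theorem}

\begin{remark}
Theorem \ref{th2} does not depend on how the weights are learned. Suppose that $L\log(r\log n)=o(\log n)$ and that the weights are polynomially bounded. Then every network with at most $n^\kappa$ output weights has squared $L_2$ error at least $n^{-2\kappa p/\ud-o(1)}$. So no degree of over-parametrization which is independent of $d$ removes the curse of dimensionality. For constant $L$ and $r$, even weights of size $\exp(n^{o(1)})$ do not help.
\end{remark}

\begin{remark}
The exponents in Theorems \ref{th2} and \ref{th3}\,a) agree for $d^*=1$ and $p\ge2$. In the other cases we only locate the effective dimension between $\ud$ and $\bar d$, both of which grow linearly in $d$. The lower bound needs some bound on the weights. It concerns the network itself and does not cover a subsequent truncation as in \cite{KKL}, which is why \eqref{est} contains the constraint $\|f\|_\infty\le\beta$.
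\end{remark}

\begin{proof}[Outline of the proof of Theorem \ref{th2}]
We replace each neuron of the last layer by a few polynomials restricted to semi-algebraic sets. The link $g$ oscillates at each dyadic frequency $\lambda$, with amplitude about $\lambda^{-p}$. We place about $\lambda^{\ud}$ disjoint curved plates along the level sets of $\sum_jh_j$, each of width about $\lambda^{-1/\gamma}$ and thickness about $\lambda^{-1}$. On each plate we integrate against a wave packet which detects the oscillation of $m$.

A plate may be crossed by very many pieces. However, the contribution of a piece is smaller than any power of $1/\lambda$ unless a stratum of its complexified boundary is nearly tangent to the plate (Lemma \ref{le3}). For randomly chosen $h_j$, every piece is nearly tangent to only a few plates (Lemmas \ref{le4} and \ref{le5}). So if $M$ is much smaller than $\lambda^{\ud}$, the network misses the oscillation on half of the plates.
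\end{proof}

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary material}\end{center}

\section{An error bound for sums of polynomial pieces}

\begin{definition}
Let $D\ge2$. A \textbf{piece of complexity $D$} is a function
\[
P\cdot 1_{\{q_1\ge0,\dots,q_l\ge0\}},
\]
where $0\le l\le D$, where $P,q_1,\dots,q_l$ are real polynomials on $\R^d$ of degree at most $D$, and where $\|P\|_\infty\le e^D$.
\end{definition}

\begin{theorem}\label{th4}
Let $d,p,\ud$ be as in Theorem \ref{th2}. There is a function $m$ of the form \eqref{gam} such that for all $M\in\N$ and $D\ge\max\{2,\log M\}$, every sum $f$ of at most $M$ pieces of complexity $D$ satisfies
\[
\|f-m\|_1\ge D^{-c}\cdot M^{-p/\ud}.
\]
\end{theorem}

\begin{remark}
The pieces may overlap in any way. With $D$ a power of $\log M$, the theorem covers MARS expansions, spline wavelet expansions, and ensembles of regression trees of logarithmic depth with oblique or polynomial splits and $M$ leaves in total. The only further requirement is that the coefficients are polynomially bounded. Each term in the oracle inequality of \cite[Theorem 2]{KKL} is a sum of boundedly many pieces of complexity $c\log n$. Hence, for our $m$ and uniform design, that oracle bound is at least $(\log n)^{-c}n^{-2p/(2p+\ud)}$.
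\end{remark}

\section{Approximation properties of neural networks}
We use two classical facts about a real polynomial $q$ of degree at most $D$ with $\|q\|_\infty=1$. First, by the Remez inequality of \cite{BG73},
\begin{equation}\label{remez}
\Leb\{x\in[0,1]^d:|q(x)|\le\eta\}\le4d\,\eta^{1/D}\qquad(\eta>0).
\end{equation}
Second, $|q|\le e^{cD}$ on any fixed bounded subset of $\C^d$. This follows by applying Bernstein's growth inequality in each variable.

A \emph{hinge product of order $J$ and size $B\ge2$} is a function $P\prod_{i=1}^l(q_i)_+$ with $0\le l\le J$. Here $P$ and the $q_i$ are polynomials in at most $J$ variables, of degree at most $J$, with coefficients bounded by $B$.

\begin{lemma}\label{le1}
For every $J$ there are constants $L_0,r_0,c$ such that each hinge product of order $J$ and size $B$ is within $1/B$ of a network with exactly $L_0$ hidden layers, at most $r_0$ neurons per layer and weights bounded by $B^c$. The approximation is uniform over arguments with coordinates in $[-J,J]$.
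\end{lemma}

\begin{proof}
Let $a\ge1$ and $R\ge ca$. By Lemmas 1--3 of \cite{KKL}, the functions $x$, $xy$ and $x_+$ are approximated for $x,y\in[-a,a]$, with error at most $ca^3/R$, by networks of bounded size with weights at most $cR^2$. For the identity one neuron suffices. A hinge product is computed by a circuit of bounded size built from these three operations and affine maps, where identities serve to equalize the depth. All intermediate values, and all Lipschitz constants on the relevant ranges, are at most $B^c$. It remains to choose first $a$ and then $R$ as large powers of $B$.
\end{proof}

\begin{lemma}\label{le2}
Let $f$ be a network as in Theorem \ref{th2} and let $K\ge rL\log(M\alpha)$ be an integer. There is a sum $\tilde f$ of at most $MK^{cL}$ pieces of complexity $K^{cL}$ with $\|f-\tilde f\|_1\le e^{-K}$.
\end{lemma}

\begin{proof}
Choose an integer $K'\le cK$ with $100\,dML(3r\alpha)^{L+1}e^{-K'}\le e^{-K}$.

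By Newman's theorem \cite{Ne64}, $|x|$ is within $3e^{-\sqrt j}$ on $[-1,1]$ of a rational function of degree at most $j+1$, for $j\ge5$. Hence $\kappa(x)=(|x+K'|-|x-K'|)/2$ is within $e^{-K'}$ on $[-e^{K'},e^{K'}]$ of a rational function of degree at most $cK^2$. Also $|\sigma-\sigma\circ\kappa|\le e^{-K'}$. Since $\sigma$ is analytic and bounded for $|\operatorname{Im}z|\le1$, it is within $e^{-K'}$ on $[-K'-1,K'+1]$ of a polynomial of degree at most $cK^2$. Composing the two approximations gives a rational function $\tilde\sigma$ of degree at most $cK^4$ with
\[
|\sigma-\tilde\sigma|\le3e^{-K'}\quad\text{on }[-e^{K'},e^{K'}].
\]
For the activation $x_+$, Newman's theorem gives such a function directly.

Replace the activation by $\tilde\sigma$ throughout. By induction over the layers, the arguments and values of the neurons in layer $l$ are bounded by $(3r\alpha)^l\le e^{K'}$, and the values change by at most $3l(r\alpha)^le^{-K'}$. So $f$ changes by at most $e^{-K}/2$. An affine combination of $r$ rational functions of degree $j$ has degree at most $rj$. Therefore each neuron of the last layer is now a rational function $P/Q$ of degree at most $E\le K^{cL}$, bounded by $B=(3r\alpha)^L$ on the cube. After multiplying $P$ and $Q$ by $Q$ and rescaling, we may assume $Q\ge0$ and $\|Q\|_\infty=1$. Then $\|P\|_\infty\le B$.

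Put $J=2K'E$. By \eqref{remez}, the set $\{Q\le2^{-J}\}$ has measure at most $4de^{-K'}$. There we replace $P/Q$ by zero. On $\{2^{-j-1}\le Q\le2^{-j}\}$, $0\le j<J$, we replace it by
\[
2^jP\sum_{i=0}^{J-1}(1-2^jQ)^i=\frac PQ\big(1-(1-2^jQ)^J\big),
\]
with error at most $B2^{-J}$. These sets overlap only in null sets. The polynomial on the left has degree at most $JE$ and is bounded by $e^{cJ^2}$ on the cube. So each neuron is within $10\,dBe^{-K'}$ in $L_1$ of a sum of $J$ pieces of complexity $K^{cL}$. Multiplying by the output weights and summing gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $m$ from Theorem \ref{th4} and put $\Theta=rL\log(M\alpha)$. For every integer $K\ge\Theta$, Lemma \ref{le2} and Theorem \ref{th4} give
\[
\|f-m\|_1\ge K^{-cL}M^{-p/\ud}-e^{-K}.
\]
We have $L\le\Theta$ and $\log M\le\Theta$. If $K$ is a large constant multiple of $\lceil\Theta\rceil^2$, the second term is therefore at most half of the first.
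\end{proof}

\section{Proof of Theorem \ref{th4}}
In this section $k=d-1$ and $\gamma=\max\{p,2\}$.

\subsection{Results from algebraic geometry}
We use the following known facts. The ambient dimension is always at most $2d$.

\medskip\noindent\textbf{(G1)} Let a compact semi-algebraic set in a ball of radius $2$, and finitely many closed subsets of it, be described by at most $D$ polynomials of degree at most $D$. Then the set has a semi-algebraic triangulation with at most $D^c$ simplices in which the subsets are subcomplexes. Each curved simplex is described by at most $D^c$ polynomials of degree at most $D^c$ (\cite[Chapters 5 and 11]{BPR}; see also the last section of \cite{BNZ}). By Crofton's formula, each simplex then has volume at most $D^c$ in its own dimension \cite[Chapter 5]{YC04}. Stokes' formula holds for such simplices \cite[Theorem 3.5]{HLTV}.

\medskip\noindent\textbf{(G2)} The degree of a complex algebraic set is the sum of the degrees of its irreducible components. By B\'ezout's inequality \cite{He83}, a set defined by polynomials of degree at most $D$ has degree at most $D^c$. Passing to the Zariski closure of the image under a polynomial map of bounded degree increases the degree by at most a constant factor. The number of isolated points in the intersection with an affine subspace is at most the degree.

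\medskip\noindent\textbf{(G3)} Let $\Lambda$ be a complex algebraic set of pure dimension $k$, and let $\vol$ denote $2k$-dimensional volume. By Lelong's inequality, a ball of radius $R$ centered on $\Lambda$ contains a part of $\Lambda$ of volume at least $\pi^kR^{2k}/k!$. For a set $J$ of $k$ coordinates, let $\pi_J$ be the projection onto them and let $\mu_J$ be the pull-back of Lebesgue measure to the regular part of $\Lambda$. By Wirtinger's formula, $\vol=\sum_J\mu_J$. The density of $\mu_J$ with respect to $\vol$ is the squared modulus of the $J$-th minor of an orthonormal tangent basis. See \cite[Chapter 3]{Ch89} for these facts. By (G2) and the area formula,
\begin{equation}\label{proj}
\mu_J(\Lambda\cap\Omega)\le\deg\Lambda\cdot\Leb(\pi_J\Omega).
\end{equation}

\medskip
Call a finite family of polynomials on $\C^d$ \emph{transversal} if at every point the gradients of those members which vanish there are linearly independent. This property is preserved by polynomial automorphisms of $\C^d$. Write points of $\C^d$ as $(y,t)\in\C^k\times\C$. For a transversal family $\II$ with $1\le|\II|\le d$, put
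\[
\LL_\II=\big\{(y,t,\xi)\in\C^{2k+1}:\ q(y,t)=0\ (q\in\II),\ \ (\xi,1)\in\operatorname{span}\{\nabla q(y,t):q\in\II\}\big\}.
\]
The span condition is the vanishing of certain minors. So $\LL_\II$ is algebraic, and its degree is at most $D^c$ if the members of $\II$ have degree at most $D$.

The conormal bundle of the common zero set of $\II$ is a manifold of dimension $d$. We obtain $\LL_\II$ from it by setting the last component of the covector equal to one. This equation is regular, as one sees by scaling the covector. Hence $\LL_\II$ is empty or a complex manifold of dimension $k$. Since conormal vectors annihilate tangent vectors,
\begin{equation}\label{leg}
dt+\xi\cdot dy=0\quad\text{on }\LL_\II.
\end{equation}

\subsection{Oscillatory integrals over semi-algebraic sets}
Write $z=(v,w)\in\C^k\times\C$, and put
\[
\Phi(z)=4iw-z\cdot z,\qquad \mathbb B=\{z\in\C^d:|z|\le2\}.
\]
The point of the next lemma is that its bound does not depend on the curvature of the hypersurfaces or on the angles between them.

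\begin{lemma}\label{le3}
Let $q_1,\dots,q_l$, $l\le D$, be a transversal family of real polynomials of degree at most $D$. Assume that
\begin{equation}\label{notouch}
(\eta,1)\notin\operatorname{span}\{\nabla q_j(z):q_j(z)=0\}\qquad\text{for all }z\in\mathbb B\text{ and all }\eta\in\C^k\text{ with }|\eta|\le1.
\end{equation}
Let $S=\{z\in\R^d:|z|\le1,\ q_1(z)\ge0,\dots,q_l(z)\ge0\}$. Then for every polynomial $P$ and every $N>0$,
\[
\Big|\int_SP(z)e^{N\Phi(z)}\,dz\Big|\le\exp(D^c-N/2)\cdot\max_{\mathbb B}|P|.
\]
\end{lemma}

\begin{proof}
In the \emph{first step} we construct a vector field. For $z\in\mathbb B$, let $E_z$ be the common kernel of the differentials $dq_j(z)$ with $q_j(z)=0$. Suppose that $|V_w|\le|V_v|$ for all $V=(V_v,V_w)\in E_z$. Then $V_w=-\eta\cdot V_v$ on $E_z$ for some $\eta$ with $|\eta|\le1$. Thus $(\eta,1)$ annihilates $E_z$, contrary to \eqref{notouch}. So $E_z$ contains a vector with
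\begin{equation}\label{field}
V_w=i,\qquad|V_v|<1.
\end{equation}
By transversality, the common kernels of these differentials form a vector bundle near $z$. Extend the vector to a smooth local section satisfying \eqref{field}, on a neighborhood in which no other $q_j$ vanishes. A partition of unity now yields a smooth vector field near $\mathbb B$ which satisfies \eqref{field} and is tangent to each complex hypersurface $\{q_j=0\}$. Its flow preserves these hypersurfaces.

In the \emph{second step} we move $S$ by this flow. At time $s\in[0,1/2]$, a point $z\in S$ has moved to $z+\zeta$ with $\zeta_w=is$ and $|\zeta_v|\le s$. This point lies in $\mathbb B$, and since $z$ is real,
\[
\operatorname{Re}\Phi(z+\zeta)\le-4s-|z|^2+2s+2s^2\le-s-|z|^2.
\]
Put
\[
Z=\mathbb B\cap\bigcup_j\{q_j=0\},\qquad W=\{z\in\mathbb B:\operatorname{Re}\Phi(z)\le-1/2\},\qquad S_0=S\cap(Z\cup\{|z|=1\}).
\]
The flow keeps $S_0$ inside $Z\cup W$, and at time $1/2$ it maps $S$ into $W$. Hence the inclusion induces the zero map $H_d(S,S_0;\R)\to H_d(\mathbb B,Z\cup W;\R)$.

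We have no bound on the volume of the deformed set. In the \emph{third step} we therefore replace it by a simplicial chain. By (G1), triangulate $\mathbb B\subset\R^{2d}$ with $T\le D^c$ simplices so that $S,S_0,Z,W$ are subcomplexes. Let $[S]$ be the sum of the $d$-simplices of $S$, oriented by $\R^d$. Since $S\setminus S_0$ is open in $\R^d$, this chain is a cycle relative to $S_0$.

By the second step, there is a real simplicial $(d+1)$-chain $b$ with $\partial b=[S]$ modulo chains in $Z\cup W$. This is a solvable system of at most $T$ linear equations in at most $T$ unknowns, with all entries in $\{0,\pm1\}$. By Cramer's rule it has a solution whose entries are bounded by $T!$. For this solution, $[S]-\partial b$ is a combination of $d$-simplices of $Z\cup W$ with coefficients bounded by $1+T\cdot T!\le\exp(D^c)$.

The holomorphic form $\omega=Pe^{N\Phi}\,dz_1\wedge\dots\wedge dz_d$ is closed. By Stokes' formula, its integrals over $[S]$ and over $[S]-\partial b$ agree. On a simplex in $Z$, almost every tangent space lies in a complex hyperplane, so $\omega$ vanishes there. Over a simplex in $W$, the integral is at most $D^ce^{-N/2}\max_{\mathbb B}|P|$ in modulus, by (G1). Summing over the simplices proves the lemma.
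\end{proof}

\subsection{Counting tangencies}

\begin{lemma}\label{le4}
Let $A\ge2$ and $n_1,\dots,n_k\ge1$. Let $\Lambda\subset\C^k\times\C^k$, with coordinates $(u,\chi)$, be algebraic of pure dimension $k$ and degree at most $A$. Assume that $\sum_jn_j^{\gamma-2}\,d\chi_j\wedge du_j$ vanishes on its regular part. Let $E$ be the set of real points within distance $A$ of $\Lambda$ which satisfy $|u_j|,|\chi_j|\le An_j$ for all $j$. Then
\[
\Leb(E)\le A^c\,n_1\cdots n_k.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the box on which $u_j$ and $\chi_j$ have real parts bounded by $3An_j$ and imaginary parts bounded by $2A$. For $x\in E$, the ball of radius $2A$ about $x$ lies in $\Omega$. By (G3) it contains a part of $\Lambda$ of volume at least $A^{2k}/c$. Integrating over $x\in E$ gives
\[
\Leb(E)\le c\vol(\Lambda\cap\Omega)=c\sum_J\mu_J(\Lambda\cap\Omega).
\]
Let $\iota_j\in\{0,1,2\}$ count how many of $u_j,\chi_j$ belong to $J$, and put $\varrho_J=\prod_jn_j^{\iota_j-1}$. Call $J$ \emph{balanced} if all $\iota_j$ equal one. By \eqref{proj},
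\[
\mu_J(\Lambda\cap\Omega)\le A^c\varrho_J\,n_1\cdots n_k.
\]
This suffices if $\varrho_J\le1$, and in particular for balanced $J$.

For the other $J$ we need a fact from linear algebra. If $\sum_jd\chi_j\wedge du_j$ vanishes on a $k$-dimensional subspace, then every minor of a basis is at most $c$ times the largest balanced minor in modulus.

To see this, choose $J_0\subset\{1,\dots,k\}$ such that the $u_j$, $j\in J_0$, are coordinates on the projection $U$ of the subspace to the $u$-space. Consider a vector of the subspace with $u_j=0$ for $j\in J_0$ and $\chi_j=0$ for $j\notin J_0$. Then $u=0$, so $\chi$ annihilates $U$, so $\chi=0$. Thus some balanced minor is nonzero. After substitutions $(u_j,\chi_j)\mapsto(\chi_j,-u_j)$, we may assume that the largest balanced minor belongs to $\{u_1,\dots,u_k\}$. The subspace is then $\{\chi=Bu\}$, where $B$ is symmetric and its principal minors have modulus at most one. The principal minors of sizes one and two give $|B_{ij}|\le\sqrt2$. So all minors of $B$ are bounded, which proves the fact.

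Apply the fact to the tangent spaces of $\Lambda$ in the coordinates $n_j^{(\gamma-2)/2}u_j$ and $n_j^{(\gamma-2)/2}\chi_j$. This gives
\[
\varrho_J^{\gamma-2}\mu_J\le c\sum_{J'\text{ balanced}}\mu_{J'}.
\]
Since $\gamma\ge2$, the case $\varrho_J>1$ is reduced to the balanced case.
\end{proof}

We now define the inner functions. Fix $\varphi\in C^\infty(\R)$ with compact support in $(-1,2)$ and with $\varphi(s)=s$ near $[0,1]$. For a dyadic interval $I=[o,o+2^{-\nu})\subset[0,1)$, put
\[
\varphi_I(s)=(\nu+1)^{-2}\,|I|^\gamma\,\varphi\big((s-o)/|I|\big).
\]
This function is supported in the interior of the concentric interval $3I$. With independent $\theta_{j,I}$, uniformly distributed on $[0,1]$, let
\[
h_j=\sum_I\theta_{j,I}\varphi_I\quad(j=1,\dots,k),\qquad h(y)=\sum_{j=1}^kh_j(y_j).
\]
At most three supports overlap on each level, so level $\nu$ has H\"older norm of order $\gamma$ at most $c(\nu+1)^{-2}$. Hence, for all values of the $\theta_{j,I}$, each $h_j$ is $(\gamma,c)$-smooth and its derivatives of order below $\gamma$ are bounded by $c$. It is also $p$-smooth.

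For $\rho\in\{1/2,1/4,\dots\}$, let $G_\rho$ be the set of centers of the dyadic cubes of side $2\rho$ in $[0,1)^k$. Let $T_a$ be the Taylor polynomial of $h$ at $a\in G_\rho$, of degree $\lceil\gamma\rceil-1$. Given $A$, we say that $\LL_\II$ \emph{hits} $a$ if it contains a point $(y,t,\xi)$ with
\begin{equation}\label{hit}
|y-a|\le2\rho\qquad\text{and}\qquad|\xi-\nabla T_a(y)|\le A\rho^{\gamma-1}.
\end{equation}

\begin{lemma}\label{le5}
Fix $\II$, $\rho$ and $A\ge\max\{2,\log(1/\rho),\deg\LL_\II\}$. The number $H$ of points of $G_\rho$ hit by $\LL_\II$ satisfies $\EXP H^\mu\le(\mu A)^{c\mu}$ for all $\mu\in\N$.
\end{lemma}

\begin{proof}
We may assume $\LL_\II\neq\emptyset$. Fix $a^1,\dots,a^{\mu-1}\in G_\rho$, and let $\mathcal A$ be the event that all of them are hit. It suffices to show
\begin{equation}\label{cond}
\EXP\{H1_{\mathcal A}\}\le(\mu A)^c\,\PROB(\mathcal A).
\end{equation}
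Indeed, summing over $a^1,\dots,a^{\mu-1}$ then gives $\EXP H^\mu\le(\mu A)^c\,\EXP H^{\mu-1}$.

For each $j$, call a dyadic interval $I$ \emph{free} if $3I$ contains none of $a^1_j,\dots,a_j^{\mu-1}$. Bisect $[0,1)$ repeatedly, stopping when an interval is free or has length $2\rho$. On each level at most $3(\mu-1)$ intervals are not free, so we obtain at most $6\mu A$ intervals. Their products divide $G_\rho$ into at most $(6\mu A)^k$ blocks.

Fix a block $I_1\times\dots\times I_k$. Write
\[
I_j=[o_j,o_j+\ell_j),\qquad n_j=\ell_j/\rho,\qquad\theta_j=\theta_{j,I_j}.
\]
Condition on all random variables except those $\theta_j$ for which $I_j$ is free. This determines $T_{a^1},\dots,T_{a^{\mu-1}}$, and hence $\mathcal A$. So \eqref{cond} follows if the conditional expectation of the number of hits in the block is at most $A^c$.

Let $\bar h_j=h_j-\theta_j\varphi_{I_j}$, and let $U_j$ be its Taylor polynomial at $o_j$, of degree $\lceil\gamma\rceil-1$. Both are fixed by the conditioning. On $I_j$ we have
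\[
\varphi_{I_j}'=\kappa_j\ell_j^{\gamma-1}\quad\text{with }(cA)^{-2}\le\kappa_j\le1,\qquad
|(\bar h_j-U_j)^{(i)}|\le c\,\ell_j^{\gamma-i}\quad(0\le i<\gamma).
\]
Let $a$ lie in the block and let $y\in\C^k$ satisfy $|y-a|\le2\rho$. Expanding at $a_j$ and using $\rho\le\ell_j$ gives
\begin{equation}\label{slope}
\partial_jT_a(y)-U_j'(y_j)=(\bar h_j-U_j)'(a_j)+\theta_j\kappa_j\ell_j^{\gamma-1}+O(\rho\,\ell_j^{\gamma-2}).
\end{equation}

Let $\Lambda$ be the Zariski closure of the image of $\LL_\II$ under the map
\[
u_j=\frac{y_j-o_j}{\rho},\qquad\chi_j=\frac{\xi_j-U_j'(y_j)}{\rho\,\ell_j^{\gamma-2}}\qquad(j=1,\dots,k).
\]
By \eqref{leg} this map is an immersion, so $\Lambda$ has pure dimension $k$. By (G2) its degree is at most $cA$. Differentiating \eqref{leg} gives
\[
0=\sum_jd\xi_j\wedge dy_j=\rho^\gamma\sum_jn_j^{\gamma-2}\,d\chi_j\wedge du_j.
\]
So Lemma \ref{le4} applies to $\Lambda$, with $cA$ in place of $A$.

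Since $\gamma\ge2$, we have $\rho^{\gamma-1}\le\rho\,\ell_j^{\gamma-2}$. If $a$ is hit, then by \eqref{hit} and \eqref{slope} the set $\Lambda$ passes within $cA$ of the real point
\[
u_j=\frac{a_j-o_j}{\rho},\qquad\chi_j=s_j(a_j)+\theta_j\kappa_jn_j.
\]
Here $s_j(a_j)=(\bar h_j-U_j)'(a_j)/(\rho\,\ell_j^{\gamma-2})$ is fixed by the conditioning and satisfies $|s_j(a_j)|\le cn_j$.

If $I_j$ is not free, then $n_j=2$. Replacing such a $\theta_j$ by an independent copy moves the point by at most $2$, which only changes $c$. After these replacements, $\chi$ is uniformly distributed on a box of volume $\prod_j\kappa_jn_j$. The vectors $u$ belonging to different $a$ are centers of disjoint unit cubes. By Lemma \ref{le4}, the conditional expectation of the number of hits is therefore at most
\[
\frac{\Leb(E)}{\prod_j\kappa_jn_j}\le A^c.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}
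We use the function
\[
m(y,t)=g\big(t+h(y)\big),\qquad g(s)=\sum_{\nu\ge1}\nu^{-2}2^{-\nu p}\cos(2^\nu s).
\]
The $\nu$-th term of $g$ has H\"older norm of order $p$ at most $c\nu^{-2}$, so $m$ has the form \eqref{gam}. Enlarging $D$ only enlarges the class of pieces. We may therefore assume that $D$ is an integer exceeding a constant $D_0$, which is chosen last. Put $N=D^{c_3}$, where $c_3\ge2$ is large compared with the constants in Lemma \ref{le3} and (G2). The proof has five steps.

\medskip
In the \emph{first step} we discretize the boundaries of the pieces. For every integer $D\ge2$ there is a family $\mathcal Q_D$ of at most $\exp(D^c)$ real polynomials of degree at most $D$, such that each polynomial $q$ of degree at most $D$ with $\|q\|_\infty=1$ has distance less than $e^{-D^3}$ from a member.

We can make $\mathcal Q_D$ transversal by adding arbitrarily small real constants to its members. Indeed, for a subfamily $\II$, the critical values of the map $(q)_{q\in\II}:\C^d\to\C^\II$ lie in a proper algebraic subset. Such a subset meets $\R^\II$ in a null set.

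In each piece of $f$, discard the $q_j$ which vanish identically, normalize the others, and replace them by nearby members of $\mathcal Q_D$. By \eqref{remez} and $M\le e^D$, this changes $f$ in $L_1$ by at most
\[
Me^D\cdot D\cdot4d\,e^{-D^2}\le e^{-D^2/2}.
\]
This is negligible compared with the asserted bound. From now on all $q_j$ belong to $\mathcal Q_D$.

\medskip
In the \emph{second step} we fix $h$. Apply Lemma \ref{le5} with $A=N^2$ to all dyadic $\rho\ge e^{-2D}$ and all $\II\subset\mathcal Q_D$ with $1\le|\II|\le d$. For given $D$ there are at most $\exp(D^{c'})$ such pairs, for some integer constant $c'\ge1$. By Markov's inequality,
\[
\PROB\{H>e(\mu A)^c\}\le e^{-\mu}.
\]
Take $\mu=2D^{c'}$. The sum of these probabilities over all pairs and all $D\ge2$ is less than one. So we can fix the $\theta_{j,I}$ such that
\begin{equation}\label{few}
H\le D^c\qquad\text{for all }D\ge2\text{ and all such }\rho\text{ and }\II.
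\end{equation}
This determines $m$, independently of $M$, $D$ and $f$.

\medskip
In the \emph{third step} we define the plates. Let $\lambda$ be the smallest power of two with $\lambda\ge D^{c_4}M^{1/\ud}$, where $c_4>c_3$ is chosen below. By Taylor's theorem there is a constant $c_5$ with $|h(y)-T_a(y)|\le c_5|y-a|^\gamma$ for real $y$. Let $\rho$ be the largest power of $1/2$ with $c_5\lambda\rho^\gamma\le1$, and put $\tau=4N/\lambda$. If $D_0$ is large, then $\rho$ and $\tau$ are as small as we please, and
\[
\lambda\le e^{2D},\qquad\rho\ge e^{-2D},\qquad\tau/\rho\le N^2\rho^{\gamma-1}.
\]
For $a\in G_\rho$ and $b\in\R$ define
\[
\Psi_{a,b}(v,w)=\big(a+\rho v,\ b+\tau w-T_a(a+\rho v)\big).
\]
This is a real polynomial automorphism of degree at most $\gamma$, with Jacobian $\rho^k\tau$. A \emph{plate} is the image of the open real unit ball under $\Psi_{a,b}$, where $b\in2\tau\Z$ and $|b-h(a)-1/2|\le1/4$. For these $b$, the map $\Psi_{a,b}$ sends $\mathbb B$ into a fixed bounded set. The plates are disjoint subsets of $[0,1]^d$, and their number is at least
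\begin{equation}\label{number}
\frac{1}{8\tau(2\rho)^k}\ge\frac{\lambda^{\ud}}{cN}\ge\frac{D^{c_4-c_3}M}{c}.
\end{equation}

\medskip
In the \emph{fourth step} we count the plates on which Lemma \ref{le3} cannot be used. Say that a piece \emph{touches} the plate $(a,b)$ if \eqref{notouch} fails for the polynomials $q_j\circ\Psi_{a,b}$. Suppose that it fails at $(v,w,\eta)$. Let $\II$ be the set of those $q_j$ which vanish at $(y,t)=\Psi_{a,b}(v,w)$. Then $1\le|\II|\le d$, so each piece gives rise to at most $D^c$ sets $\II$. We have
\[
\tau\,(\eta\cdot dv+dw)=dt+\xi\cdot dy\qquad\text{with }\xi=\nabla T_a(y)+\tau\eta/\rho.
\]
Thus $(y,t,\xi)\in\LL_\II$, and \eqref{hit} holds with $A=N^2$. By \eqref{few}, each $\II$ allows at most $D^c$ values of $a$.

Now fix $\II$ and $a$. Let $\LL'$ be the variety associated with the family $\{q\circ\Psi_{a,0}:q\in\II\}$, in the coordinates $(v,w,\eta)$. It has degree at most $D^c$. Each touched $b$ gives a point of $\LL'$ with
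\[
|v|\le2,\qquad|\eta|\le1,\qquad|w-b/\tau|\le2.
\]
Since $b/\tau\in2\Z$, the unit balls about these points have bounded overlap. They lie in $\Omega=\{|v|\le3,\ |\eta|\le2\}$. By Lelong's inequality, the number of touched $b$ is at most $c\vol(\LL'\cap\Omega)$.

On $\LL'$ we have $dw=-\eta\cdot dv$ by \eqref{leg}. So on $\Omega$, each $\mu_J$ with $w\in J$ is at most $c$ times the sum of the $\mu_{J'}$ with $w\notin J'$. For these $J'$ the set $\pi_{J'}\Omega$ is bounded, and \eqref{proj} gives $\vol(\LL'\cap\Omega)\le D^c$.

Altogether each piece touches at most $D^{c_6}$ plates, where $c_6$ does not depend on $c_4$. Choose $c_4=c_3+c_6+1$. By \eqref{number}, at least half of the plates are then touched by no piece of $f$.

\medskip
In the \emph{fifth step} we bound the error on such a plate. Put
\[
\ell(F)=\int_{z\in\R^d,\,|z|\le1}F(\Psi_{a,b}(z))\,e^{N\Phi(z)}\,dz.
\]
For each piece, the polynomials $q_j\circ\Psi_{a,b}$ have degree at most $\gamma D$, and $|P\circ\Psi_{a,b}|\le e^{cD}$ on $\mathbb B$. Lemma \ref{le3} and the choice of $c_3$ give
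\[
|\ell(f)|\le M\exp(D^c-N/2)\le e^{-N/4}.
\]

On the other hand, $m(\Psi_{a,b}(v,w))=g(b+\tau w+\delta(v))$ with $\delta(v)=(h-T_a)(a+\rho v)$, and $|\lambda\delta(v)|\le1$ for $|v|\le1$. Extending the integral to $\{|v|\le1\}\times\R$ changes $\ell(m)$ by at most $ce^{-N/2}$. Insert the series for $g$ and use
\[
\int_\R e^{i\omega w-Nw^2}\,dw=\sqrt{\pi/N}\,e^{-\omega^2/(4N)}\qquad\text{for }\omega=4N(1\pm2^\nu/\lambda).
\]
Exactly one of these frequencies is zero, and all others satisfy $|\omega|\ge2N$. Therefore
\[
\ell(m)=\frac{\lambda^{-p}e^{-i\lambda b}}{2(\log_2\lambda)^2}\sqrt{\frac\pi N}\int_{|v|\le1}e^{-i\lambda\delta(v)-N|v|^2}\,dv+O(e^{-N/2}).
\]
Since $\cos(\lambda\delta(v))\ge\cos1$, the real part of the integral is at least $N^{-k/2}/c$. As $\lambda\le e^{2D}$ and $N\ge D^2$, we obtain $|\ell(m-f)|\ge D^{-c}\lambda^{-p}$.

Finally, $|e^{N\Phi}|\le1$ on $\R^d$. So the integral of $|m-f|$ over the plate is at least $\rho^k\tau D^{-c}\lambda^{-p}$. Summing over the untouched plates and using the first expression in \eqref{number} yields
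\[
\|m-f\|_1\ge D^{-c}\lambda^{-p}.
\]
Since $\lambda\le2D^{c_4}M^{1/\ud}$, this proves Theorem \ref{th4}.\hfill$\Box$

\section{Proof of Theorem \ref{th3}}
Let $\Delta(s)=(s+1)_+-2s_++(s-1)_+$ be the hat function. For an $s$-smooth function $G:\R^K\to\R$ and $\delta\in(0,1]$, put
\[
\Pi_\delta G(z)=\sum_{\nu\in\Z^K}G_{\delta\nu}(z)\prod_{j=1}^K\Delta(z_j/\delta-\nu_j),
\]
where $G_{\delta\nu}$ is the Taylor polynomial of $G$ at $\delta\nu$. The hat functions form a partition of unity, so
\begin{equation}\label{spline}
|G-\Pi_\delta G|\le c\,\delta^s.
\end{equation}
On a cube of side $\ell$ inside a fixed bounded set, $\Pi_\delta G$ equals a sum of at most $c(1+\ell/\delta)^K$ hinge products of order $c$ and size $(2/\delta)^c$.

\medskip\noindent\textbf{Proof of a).} Let $1/\rho\ge3$ be an integer, and put
\[
\lambda=\rho^{-p},\qquad R=\lambda\rho\ge1,\qquad\Gamma=\log(1/\rho).
\]
Note that $R^{-p}=\lambda^{1-p}$. Let $Q$ be a cube of side $2\rho$ centered at a point of $\rho\Z^d\cap[0,1]^d$. All constants below are uniform in $\rho$ and $Q$.

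Call a function $F$ on $Q$ \emph{good} if $|F|\le c$ and if the following holds for each $b\in[1,R]$: there is a sum $F_b$ of at most $\Gamma^cb^{d^*}$ hinge products, of order $c$ and size $\rho^{-c}$, with $|F-F_b|\le\Gamma^cb^{-p}$ on $Q$.

In the \emph{first step} we note that sums of good functions are good, and that a change by $O(R^{-p})$ preserves goodness. Products of good functions are good as well. To see this, let $F$ and $G$ be good and let $I=\lfloor\log_2b\rfloor\le c\Gamma$. Put $F^{[0]}=F_1$ and $F^{[i]}=F_{2^i}-F_{2^{i-1}}$, and define $G^{[j]}$ in the same way. Then $|F^{[i]}|\le\Gamma^c2^{-ip}$, and $F^{[i]}$ has at most $\Gamma^c2^{id^*}$ terms. Hence $\sum_{i+j\le I}F^{[i]}G^{[j]}$ has at most $\Gamma^cb^{d^*}$ terms. It differs by at most $\Gamma^cb^{-p}$ from $F_{2^I}G_{2^I}$, and therefore from $FG$.

In the \emph{second step} we treat compositions. By the chain rule and $p\ge1$, each $u\in\HH(p,d^*)$ is $p$-smooth on bounded sets. Let $T_u$ be its Taylor polynomial at the center of $Q$, so that $e_u=\lambda(u-T_u)$ is bounded on $Q$. We show by induction that $e_u$ is good.

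For a coordinate function, $e_u$ is a polynomial. Now let $u=g(u_1,\dots,u_K)$, where $g$ is $p'$-smooth as in Definition 2. Put $T=(T_{u_1},\dots,T_{u_K})$ and $\mathbf e=(e_{u_1},\dots,e_{u_K})$. In multi-index notation, Taylor's formula gives
\begin{equation}\label{taylor}
e_u=\lambda\big(g(T)-T_u\big)+\sum_{1\le|a|<p'}\frac{\lambda^{1-|a|}(\partial^ag)(T)}{a!}\,\mathbf e^a+O(\lambda^{1-p'}).
\end{equation}
The remainder is $O(R^{-p})$. The set $T(Q)$ lies in a cube of side $c\rho$ inside a fixed bounded set. Given $b\in[1,R]$, take $\delta=\rho\,b^{-p/p'}$, so that $\lambda\delta\ge1$. For $0\le|a|<p'$, \eqref{spline} yields
\[
\lambda^{1-|a|}\big|(\partial^ag)(T)-(\Pi_\delta\partial^ag)(T)\big|\le c\lambda^{1-|a|}\delta^{p'-|a|}\le c\lambda\delta^{p'}\le c\,b^{-p}.
\]
Since $T$ is a polynomial map, $(\Pi_\delta\partial^ag)(T)$ equals on $Q$ a sum of at most $cb^{Kp/p'}\le cb^{d^*}$ hinge products.

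The first term of \eqref{taylor} is bounded because $g$ is locally Lipschitz. The coefficients of the $\mathbf e^a$ are bounded because $|a|\ge1$. So all these functions are good. By the first step and the induction hypothesis, $e_u$ is good.

In the \emph{third step} we take $u=m$ and $b=R$. On each $Q$, the function $m=T_m+e_m/\lambda$ is within $\Gamma^c\lambda^{-p}$ of a sum of $\Gamma^cR^{d^*}$ hinge products. Multiply this sum by the tensor product hat function supported on $Q$, and add over all $Q$. This approximates $m$ on $[0,1]^d$ to the same accuracy, with at most
\[
\Gamma^c\rho^{-d}R^{d^*}=\Gamma^c\lambda^{\bar d}
\]
hinge products. Apply Lemma \ref{le1} to each of them, with $B$ a large power of $1/\rho$, and place the networks in parallel. Choosing $1/\rho$ as large as $M$ weights allow gives a).

\medskip\noindent\textbf{Proof of b).} This is the usual construction (cf.\ \cite{BK19,SH20}), with long sums computed by trees. Let $N=\lfloor M/c\rfloor$. Replace each function $g:\R^K\to\R$ in the composition by $\Pi_\delta g$ with $\delta=N^{-1/K}$, on a fixed cube containing a neighborhood of the range of its arguments. Each replacement uses at most $cN$ hinge products and has error at most $cN^{-p'/K}\le cN^{-p/d^*}$. The functions $g$ are locally Lipschitz, so the total error has the same order.

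Realize the hinge products by Lemma \ref{le1}, with $B$ a large power of $N$, and pass each output through one neuron which approximates the identity. Add these outputs by a tree of such neurons with branching number $r$. The tree has at most $cN$ weights and depth at most $c(1+\log N/\log r)$. Further identity neurons equalize the depths. With weights at most $N^c$, the error of each identity neuron is smaller than any prescribed power of $1/N$, and within a tree these errors only add. This gives b).\hfill$\Box$

\section{Proof of Theorem \ref{th1}}
Let $\|\cdot\|$ be the norm of $L_2(\PROB_X)$, and let $\F_M=\{f\in\F(M,L_n,r_n,\alpha_n):\|f\|_\infty\le\beta\}$.

In the \emph{first step} we show that for large $n$
\begin{equation}\label{oracle}
\EXP\big\{\|m_n-m\|^2+\operatorname{pen}(\hat M)\big\}\le c\min_{M\le n}\ \min_{f\in\F_M}\big\{\|f-m\|^2+\operatorname{pen}(M)\big\}.
\end{equation}
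After deleting neurons without outgoing weights, a network in $\F_M$ has at most $M$ hidden neurons. So there are at most $n^{cM}$ patterns of nonzero weights. For a fixed pattern, the network is Lipschitz in its weights with respect to $\|\cdot\|_\infty$, with constant $n^{cL_n}$. Hence $\F_M$ contains a $1/n$-net $\mathcal N_M$ with $\log|\mathcal N_M|\le cM(\log n)^3$.

Put
\[
Z_n(f)=\frac1n\sum_{i=1}^n\big(|Y_i-f(X_i)|^2-|Y_i-m(X_i)|^2\big),\qquad s=\min\Big\{\frac{1}{4\varsigma^2},\frac1{2\beta^2}\Big\}.
\]
Let $f\in\F_M$, $\delta=f(X)-m(X)$ and $\varepsilon=Y-m(X)$. The noise condition and the inequality $e^{-x}\le1-x/2$ on $[0,1]$ give
\[
\EXP e^{-s(\delta^2-2\varepsilon\delta)}\le\EXP e^{-s\delta^2/2}\le e^{-s\|f-m\|^2/4}.
\]
Thus $\EXP\exp\{sn(\|f-m\|^2/4-Z_n(f))\}\le1$. For large $n$ we have $\sum_M|\mathcal N_M|e^{-sn\operatorname{pen}(M)/2}\le1$. Jensen's inequality therefore yields
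\[
\EXP\max_{M\le n}\ \max_{f\in\mathcal N_M}\Big\{\tfrac14\|f-m\|^2-Z_n(f)-\tfrac12\operatorname{pen}(M)\Big\}\le0.
\]
Passing from $\mathcal N_M$ to $\F_M$ costs at most $c/n$ in expectation. Hence, for every $M\le n$ and $f\in\F_M$,
\begin{align*}
\EXP\Big\{\tfrac14\|m_n-m\|^2+\tfrac12\operatorname{pen}(\hat M)\Big\}
&\le\EXP\{Z_n(m_n)+\operatorname{pen}(\hat M)\}+\frac cn\\
&\le\|f-m\|^2+\operatorname{pen}(M)+\frac cn,
\end{align*}
where the second inequality uses the definition of $m_n$. This proves \eqref{oracle}.

In the \emph{second step} we insert the networks of Theorem \ref{th3} into \eqref{oracle}. We take $M=\lceil n^{\bar d/(2p+\bar d)}\rceil$ for a) and $M=\lceil n^{d^*/(2p+d^*)}\rceil$ for b). If $c_1$, $c_2$ and $n$ are large, these networks belong to $\F_M$. This gives a) and b).

In the \emph{third step} we take $m$ from Theorem \ref{th2}. It belongs to $\HH(p,1)$, and $\ud=\bar d$ because $p\ge2$. The bound just obtained from \eqref{oracle} also controls the penalty, so
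\[
\EXP\hat M\le(\log n)^c\,n^{\bar d/(2p+\bar d)}.
\]
By Markov's inequality, with probability at least $1/2$ the number $\hat M$ is at most twice this bound. On that event, Theorem \ref{th2} and $L_n\le(\log n)^2$ give
\[
\|m_n-m\|^2\ge\|m_n-m\|_1^2\ge(r_n\log n)^{-cL_n}\cdot n^{-2p/(2p+\bar d)}.
\]
Taking expectations proves c).\hfill$\Box$

\end{document}
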